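# An inexact subgradient algorithm with the optimal last-iterate exponent 1/3 for monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the inexact projected subgradient method of Santos and Scheimberg, keeping one approximate subgradient and one approximate projection per iteration. Under their hypotheses, but without paramonotonicity, the whole sequence converges to the solution nearest to the starting point. For monotone problems, with suitable steps and tolerances, the proximal residual of every iterate is $O(k^{-1/3}\log k)$, with a constant independent of the dimension. The exponent is optimal: if a deterministic subgradient method guarantees a nonincreasing, dimension-free bound $r_k$ on the dual gap at its evaluation points, then $\sum r_k^3=+\infty$.

**Mathematical subject classification:** Primary: 90C33; Secondary: 47H05, 90C60.

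**Key words:** Equilibrium problem, Subgradient method, Last iterate, Lower complexity bound.

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subseteq H$, and a bifunction $f\colon H\times H\to(-\infty,+\infty]$ that is finite on $C\times C$ and satisfies $f(x,x)=0$ on $C$. The associated *Equilibrium Problem* is

$$EP(f,C)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall\, y\in C. \tag{1}$$

We write $S$ for its solution set. Convex programs, saddle point problems, Nash games and variational inequalities all take this form [5]. Throughout, for each $x\in C$, the function $f(x,\cdot)$ is convex and has a subgradient at $x$.

Santos and Scheimberg [23] solve (1) by an inexact projected subgradient method, IPSM, related to that of [4]. Their Theorem 3.8 states that in finite dimension the whole sequence converges to a solution under five hypotheses, A1–A5, recalled in Section 3. Hypothesis A4 is a paramonotonicity condition, and it typically fails for bilinear games. Even when it holds, IPSM has no uniform rate of convergence (Example 3.3).

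Our aim is to determine how fast the iterates of such a method can approach optimality. By iterates we always mean the points at which the subgradients are evaluated. We give an algorithm with the same cost per iteration as IPSM and prove the following.

- Under the parameter conditions of [23] and A1, A2, A3, A5, the whole sequence converges strongly to the solution nearest to $x^0$. In infinite dimension, A5 refers to the weak topology (Theorem 3.4).
- For solvable monotone problems with the usual semicontinuity and bounded subgradients, steps of order $k^{-2/3}$ and matching tolerances give the proximal residual $O(k^{-1/3}\log k)$ at every iterate. The same bound holds for the dual gap if $C$ is bounded and the functions $f(y,\cdot)$ are uniformly Lipschitz (Theorem 3.5).
- No deterministic subgradient method has a dimension-free bound $O(k^{-a})$ on the dual gap of its iterates with $a>1/3$, even on monotone problems satisfying A1–A5 (Theorem 4.2). Under A1–A5 alone there is no dimension-free rate at all (Proposition 4.4).

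The last two items are the main contribution, since convergence without A4 can be obtained in other ways. Bruck's regularized iteration [6] achieves it for monotone operators. The methods of [9, 12] need only a dual solution, but use convex subproblems and line searches.

For bounded monotone operators, *averages* of the iterates have gap $O(k^{-1/2})$ [19, 20]. In convex minimization the iterates themselves attain this order [21]; see also [24]. For the iterates of nonsmooth monotone problems, the best exponent we know of is $1/4$. It results from balancing bias against tracking error in Bruck's iteration, and it also appears for inexact Halpern schemes with noisy evaluations [2]. The faster bounds of [7] concern a designated output point of a smooth stochastic problem. Those of [11] concern a best iterate and use an oracle that approximately maximizes the gap. Differences between last and averaged iterates have been proved for a restricted class of methods on smooth problems [15] and for games with bandit feedback [14]. To our knowledge, the exponent $1/3$ is new for the present problem, both as an upper and as a lower bound.

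Section 2 collects the tools, including a stability estimate for Halpern's iteration. Section 3 presents the algorithm, its convergence and its rate. Section 4 contains the lower bounds, and Section 5 some final comments.

## 2 Preliminaries

We use the two inexact operations that appear in the iteration of [23].

**Definition 2.1.** For $\xi\ge0$, a point $p\in C$ is a *$\xi$-projection* of $x\in H$ onto $C$ if $\langle x-p,y-p\rangle\le\xi$ for all $y\in C$.

Expanding $\|x-y\|^2$ around $p$ shows that such a point satisfies

$$\|p-y\|^2\le\|x-y\|^2+2\xi\qquad\forall\,y\in C. \tag{2}$$

**Definition 2.2.** For $\epsilon\ge0$ and $x\in C$, the *$\epsilon$-diagonal subdifferential* is
$$\partial_2^\epsilon f(x,x)=\{g\in H:\ \langle g,y-x\rangle\le f(x,y)+\epsilon\ \ \forall\,y\in H\}.$$
We omit the superscript when $\epsilon=0$.

**Lemma 2.3** ([25, Lemma 2.5]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_nc_n+\sigma_n$. Suppose that $\theta_n\in[0,1]$, $\sum\theta_n=+\infty$, $\limsup c_n\le0$, $\sigma_n\ge0$ and $\sum\sigma_n<+\infty$. Then $a_n\to0$.*

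The *dual gap* and the dual solution set are
$$\Gamma(x)=\sup_{y\in C}f(y,x)\ge0\quad(x\in C),\qquad S_d=\{x\in C:\Gamma(x)=0\}.$$
The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$, in which case $S\subseteq S_d$. A map $J$ is *firmly nonexpansive* if $\|Ju-Jv\|^2\le\langle Ju-Jv,u-v\rangle$ for all $u,v$. Equivalently,

$$\|Ju-Jv\|^2+\|(u-Ju)-(v-Jv)\|^2\le\|u-v\|^2. \tag{3}$$

**Lemma 2.4** ([5], [8, Lemma 2.12]). *Let $f$ be monotone. Suppose that, for $x,y\in C$, $f(x,\cdot)$ is lower semicontinuous on $C$ and $f(\cdot,y)$ is upper semicontinuous on the segments of $C$. Then for each $u\in H$ there is a unique $Ju\in C$ such that*

$$f(Ju,y)+\langle Ju-u,y-Ju\rangle\ge0\qquad\forall\,y\in C. \tag{4}$$

*The map $J$ is firmly nonexpansive, and its fixed point set is $S$.*

We call $\|x-Jx\|$ the *proximal residual* of $x$. It controls the gap.

**Lemma 2.5.** *In the setting of Lemma 2.4, let $C$ have diameter at most $D$, and let $f(y,\cdot)$ be $G$-Lipschitz on $C$ for all $y\in C$. Then $\Gamma(x)\le(G+D)\|x-Jx\|$ for $x\in C$.*

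**Proof.** For $y\in C$, monotonicity and (4) give $f(y,Jx)\le-f(Jx,y)\le D\|x-Jx\|$. Moreover, $f(y,x)\le f(y,Jx)+G\|x-Jx\|$. □

The next lemma is the key to the rate. It shows that Halpern's iteration [16] keeps its $O(1/n)$ residual under errors as large as $1/(n\log n)$, provided that they add in squares. The estimate for the exact iteration, in Step 1, is of the type proved in [22]. Comparing with runs restarted ever closer to the final index is inspired by the last-iterate analysis of [24]. From now on,
$$\theta_n=\frac{2}{n+3}.$$

**Lemma 2.6.** *Let $B\subseteq H$ be convex with diameter at most $M$, and let $J\colon B\to B$ be firmly nonexpansive. Let $z^0\in B$, $y^n\in B$ and $z^{n+1}=\theta_nz^0+(1-\theta_n)y^n$. Suppose that, for some $\eta_n\ge0$,*

$$\|y^n-Ju\|^2\le\|z^n-u\|^2+\eta_n^2\qquad\forall\,u\in B,\ n\ge0. \tag{5}$$

*Then, for every $N\ge2$,*
$$\|z^N-Jz^N\|\le\frac{8M}{N}+12\,e_N\log_2N,\qquad e_N:=\max_{0\le i<N}\Big(\frac{i+2}{N+2}\Big)^2\eta_i .$$

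**Proof.** The maps $T_iu=\theta_iz^0+(1-\theta_i)Ju$ send $B$ into $B$ and are firmly nonexpansive. For each $s\ge0$ define the exact run started at $z^s$ by
$$u_s^s=z^s,\qquad u_s^{i+1}=T_iu_s^i\quad(i\ge s).$$
Put $\ell_s(i)=\|u_s^{i+1}-u_s^i\|$ and $E_s(i)=\ell_s(i)+\theta_iM$.

*Step 1: one exact run.* The map $T_{i+1}$ is $(1-\theta_{i+1})$-Lipschitz, and $T_{i+1}u-T_iu=(\theta_i-\theta_{i+1})(Ju-z^0)$. Hence

$$\ell_s(i+1)\le(1-\theta_{i+1})\ell_s(i)+(\theta_i-\theta_{i+1})M. \tag{6}$$

In particular, $E_s(i)$ is nonincreasing in $i\ge s$. We have $\ell_0(0)\le M/3\le\theta_0M$ and $2(\theta_i-\theta_{i+1})=\theta_i\theta_{i+1}$. By induction, (6) gives $\ell_0(i)\le\theta_iM$, so

$$E_0(i)\le2\theta_iM. \tag{7}$$

*Step 2: the inexact run against an exact run.* By (5),
$$\|z^{i+1}-u_s^{i+1}\|^2\le\Big(\frac{i+1}{i+3}\Big)^2\big(\|z^i-u_s^i\|^2+\eta_i^2\big).$$
Let $s\le t$ and $N/2\le t\le N$. Iterating this inequality, and using $\frac{i+1}{t+1}\le\frac{i+2}{t+2}$ and $\frac{N+2}{t+2}\le2$, we get

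$$\|z^t-u_s^t\|^2\le\sum_{i=s}^{t-1}\Big(\frac{(i+1)(i+2)}{(t+1)(t+2)}\Big)^2\eta_i^2\le16(t-s)e_N^2. \tag{8}$$

*Step 3: two exact runs.* Apply (3) to $T_i$ at the points $u_t^i$ and $u_s^i$, and sum over $i\ge t$. With the reverse triangle inequality and (8), this yields

$$\sum_{i\ge t}\big(\ell_t(i)-\ell_s(i)\big)^2\le\|z^t-u_s^t\|^2\le16(t-s)e_N^2. \tag{9}$$

*Step 4: chaining.* Let $p\ge0$ be the integer with $2^{p+1}\le N<2^{p+2}$. Set
$$s_{-1}=N,\qquad s_j=N+1-2^j\quad(0\le j\le p),\qquad s_{p+1}=0 .$$
For $0\le j\le p$ we have $N/2\le s_j\le N$ and $s_j-s_{j+1}\le2^{j+2}$. Also, the interval $[s_j,s_{j-1}]$ contains at least $2^{j-1}$ integers. By (9) with $t=s_j$ and $s=s_{j+1}$, one of these integers $i$ satisfies
$$|\ell_{s_j}(i)-\ell_{s_{j+1}}(i)|\le\sqrt{128}\,e_N\le12e_N .$$
The monotonicity found in Step 1 now gives
$$E_{s_j}(s_{j-1})\le E_{s_j}(i)\le E_{s_{j+1}}(i)+12e_N\le E_{s_{j+1}}(s_j)+12e_N .$$
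Summing over $j=0,\dots,p$ and using (7), we obtain
$$E_N(N)\le E_0(s_p)+12(p+1)e_N\le\frac{8M}N+12e_N\log_2N .$$
Finally, $\|z^N-Jz^N\|\le\|z^N-T_Nz^N\|+\theta_NM=E_N(N)$. □

## 3 The algorithm and its convergence analysis

The parameters obey the conditions of [23]: for some $\rho>0$,

$$\rho_k>\rho,\quad\beta_k>0,\quad\epsilon_k\ge0,\quad\xi_k\ge0, \tag{10}$$

$$\sum\frac{\beta_k}{\rho_k}=+\infty,\quad\sum\beta_k^2<+\infty,\quad\sum\frac{\beta_k\epsilon_k}{\rho_k}<+\infty,\quad\sum\xi_k<+\infty. \tag{11}$$

### 3.1 The Anchored Projected Subgradient Method (APSM)

**Step 0:** Take $x^0\in C$. Put $z^0=x^0$ and $k=n=k_0=0$.

**Step 1:** Find $g^k\in\partial_2^{\epsilon_k}f(x^k,x^k)$ and set

$$v^k=g^k+x^k-z^n,\qquad\alpha_k=\frac{\beta_k}{\max\{\rho_k,\beta_k,\|v^k\|\}}. \tag{12}$$

**Step 2:** Let $x^{k+1}$ be a $\xi_k$-projection of $x^k-\alpha_kv^k$ onto $C$.

**Step 3:** If $\sum_{i=k_n}^k\alpha_i\ge3\ln(n+2)$, set
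$$k_{n+1}=k+1,\qquad z^{n+1}=\theta_nx^0+(1-\theta_n)x^{k+1},$$
and increase $n$ by one. In either case, increase $k$ by one and go to Step 1.

We call $I_n=\{k:k_n\le k<k_{n+1}\}$ the $n$-th *cycle* and $z^n$ its *centre*. IPSM is the same iteration with $v^k=g^k$, with $\alpha_k=\beta_k/\max\{\rho_k,\|g^k\|\}$, and without centres. APSM stores two more vectors and needs no constant of the problem.

In form, APSM is a Halpern-type proximal point method [25] with inexact inner solves, as in [2, 10]. Proximal terms were used for nonmonotone equilibrium problems in [17], and an auxiliary centre was used to damp rotations in [26]. What matters here is that the cycles are short, and that all iterates inside them remain under control.

### 3.2 Convergence analysis

Put
$$\delta_k=\frac{2\beta_k\epsilon_k}{\rho_k}+\beta_k^2+2\xi_k,\qquad\varphi_k(w)=\min\{f(x^k,w),\ \|g^k\|\,\|w-x^k\|\}.$$
By (11), $\sum\delta_k<+\infty$. By (12), $0<\alpha_k\le\min\{1,\beta_k/\rho_k\}$ and $\alpha_k\|v^k\|\le\beta_k$.

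**Lemma 3.1.** *For $k\in I_n$ and $w\in C$,*

$$\|x^{k+1}-w\|^2\le(1-\alpha_k)\|x^k-w\|^2+\alpha_k\big(\|z^n-w\|^2-\|x^k-z^n\|^2+2\varphi_k(w)\big)+\delta_k. \tag{13}$$

**Proof.** By (2),
$$\|x^{k+1}-w\|^2\le\|x^k-w\|^2+2\alpha_k\langle v^k,w-x^k\rangle+\beta_k^2+2\xi_k .$$
It remains to use $\langle g^k,w-x^k\rangle\le\varphi_k(w)+\epsilon_k$ and the identity
$$2\langle x^k-z^n,w-x^k\rangle=\|z^n-w\|^2-\|x^k-z^n\|^2-\|x^k-w\|^2. \qquad\square$$

We now introduce the first three hypotheses.

**A1.** $S\neq\emptyset$.

**A2.** $S\subseteq S_d$.

**A3.** If $\{x^k\}$ is bounded, then so is $\{g^k\}$.

The first two are those of [23], and A2 holds for every pseudomonotone bifunction. Each of the two alternative boundedness conditions in [23] serves there to obtain A3.

**Proposition 3.2.** *Assume A1–A3, and let $x^*\in S$. Set*
$$R^2=\|x^0-x^*\|^2+\sum_k\delta_k,\qquad B=\{x\in C:\|x-x^*\|\le R\}.$$
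*Then all iterates and centres lie in $B$, and every cycle is finite.*

**Proof.** By A2, $\varphi_k(x^*)\le0$. Thus (13) gives

$$\|x^{k+1}-x^*\|^2\le\max\{\|x^k-x^*\|^2,\|z^n-x^*\|^2\}+\delta_k\qquad(k\in I_n). \tag{14}$$

Each new centre is a convex combination of $x^0$ and the newest iterate. By induction, the squared distances from $x^*$ to $x^k$ and to the current centre are at most $\|x^0-x^*\|^2+\sum_{i<k}\delta_i$.

By A3, $\{v^k\}$ is therefore bounded. Since $\{\beta_k\}$ is bounded and $\rho_k>\rho$, the step $\alpha_k$ is at least a fixed positive multiple of $\beta_k/\rho_k$. Hence $\sum\alpha_k=+\infty$, and each cycle ends. □

We shall write $M=2R$, $L=\sup_k\|g^k\|$ and $y^n=x^{k_{n+1}}$. Step 3 ensures that

$$\pi_n:=\prod_{k\in I_n}(1-\alpha_k)\le(n+2)^{-3}. \tag{15}$$

The remaining hypotheses of [23] are the following.

**A4.** If $x^*\in S$, $\bar x\in C$ and $f(\bar x,x^*)=f(x^*,\bar x)=0$, then $\bar x\in S$.

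**A5.** For each $y\in C$, $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

In finite dimension, A5 is ordinary upper semicontinuity. We shall not use A4 in the analysis of APSM. The next example shows its role for IPSM.

**Example 3.3.** Let $C$ be the unit disc of $\mathbb R^2$, let $A$ be the rotation by $\pi/2$, and let $f(x,y)=\langle Ax+\mu x,y-x\rangle$ with $\mu\ge0$. This bifunction is monotone and $S=\{0\}$. Choosing a unit vector $y$ with $Ay$ in the direction of $x$ gives $\Gamma(x)\ge\|x\|-\mu$.

Run the exact IPSM from a point with $\|x^0\|=1$. Since $Ax\perp x$, we have $\|x^{k+1}\|\ge(1-\mu\beta_k/\rho_k)\|x^k\|$. For $\mu=0$, only A4 fails, and the iterates stay on the unit circle. For $\mu>0$, all of A1–A5 hold. Yet for any given $N$ we have $\Gamma(x^N)\ge1/2$ once $\mu$ is small enough.

Under A1, A2 and A5, the set $S$ is closed and convex. Closedness follows from A5. For convexity, take $w\in S_d$, $y\in C$ and $w_t=(1-t)w+ty$ with $0<t<1$. Then
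$$0=f(w_t,w_t)\le(1-t)f(w_t,w)+tf(w_t,y)\le tf(w_t,y),$$
and A5 gives $f(w,y)\ge0$. So $S=S_d$, which is convex.

The following proof uses the pattern customary for anchored methods [18, 25].

**Theorem 3.4.** *Assume (10), (11), A1, A2, A3 and A5. Then the whole sequence $\{x^k\}$ generated by APSM converges strongly to the projection $\hat x$ of $x^0$ onto $S$.*

**Proof.** Apply Proposition 3.2 with $x^*=\hat x$. For $k\in I_n$ let $\omega_k=\alpha_k\prod_{k<i<k_{n+1}}(1-\alpha_i)$, so that $\sum_{k\in I_n}\omega_k=1-\pi_n$. Put
$$V_n=\sum_{k\in I_n}\omega_k\|x^k-z^n\|^2,\qquad\sigma_n=\pi_nM^2+\sum_{k\in I_n}\delta_k .$$
By (15), $\sum\sigma_n<+\infty$. Iterating (13) over one cycle gives, for all $w\in C$,

$$\|y^n-w\|^2\le\|z^n-w\|^2-V_n+2\sum_{k\in I_n}\omega_k\varphi_k(w)+\pi_n\|x^{k_n}-w\|^2+\sum_{k\in I_n}\delta_k. \tag{16}$$

*Claim. Suppose that, along a subsequence, $V_n\to0$ and $z^n\rightharpoonup\bar z$. Then $\|y^n-z^n\|\to0$ along it, and $\bar z\in S$.*

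All limits in the proof of the claim are taken along this subsequence. Taking $w=z^n$ in (16) and using the Cauchy–Schwarz inequality, we get
$$\|y^n-z^n\|^2\le2L\sqrt{V_n}+\sigma_n\to0 .$$
Then (16) shows that, for each fixed $w\in C$,

$$\liminf_n\sum_{k\in I_n}\omega_k\varphi_k(w)\ge0. \tag{17}$$

The point $\bar z$ lies in $C$. Suppose that $f(\bar z,w)=-2c<0$ for some $w\in C$. Then there is $\tau>0$ such that, for large $n$, $f(x,w)\le-c$ for all $x\in C$ with $\|x-z^n\|\le\tau$. Otherwise we could choose points of $C$ converging weakly to $\bar z$ at which $f(\cdot,w)>-c$, against A5.

The indices $k\in I_n$ with $\|x^k-z^n\|>\tau$ have total weight at most $V_n/\tau^2\to0$. Also, $\varphi_k(w)\le L\|w-x^k\|$ is bounded above, and $\sum_{k\in I_n}\omega_k\to1$. So the upper limit of the sums in (17) is at most $-c$. This contradiction proves the claim.

Now let $a_n=\|z^n-\hat x\|^2$ and $b_n=\langle x^0-\hat x,z^{n+1}-\hat x\rangle$. By (16) and A2,

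$$\|y^n-\hat x\|^2\le a_n-V_n+\sigma_n. \tag{18}$$

The definition of $z^{n+1}$ gives $a_{n+1}\le(1-\theta_n)\|y^n-\hat x\|^2+2\theta_nb_n$. Therefore
$$a_{n+1}\le(1-\theta_n)a_n+\theta_nc_n+\sigma_n,\qquad c_n:=2b_n-\frac{1-\theta_n}{\theta_n}V_n .$$

Suppose that $c_n\ge c'>0$ along a subsequence. Since $\{b_n\}$ is bounded and $\theta_n\to0$, we have $V_n\to0$ along it. We may also assume $z^n\rightharpoonup\bar z$ along it. By the claim, $\bar z\in S$ and
$$\|z^{n+1}-z^n\|\le\theta_nM+\|y^n-z^n\|\to0 .$$
Hence $b_n\to\langle x^0-\hat x,\bar z-\hat x\rangle\le0$, which contradicts $2b_n\ge c_n\ge c'$.

Thus $\limsup c_n\le0$, and Lemma 2.3 yields $a_n\to0$. By (18), $x^{k_{n+1}}=y^n\to\hat x$. Finally, (14) gives, for $k\in I_n$,
$$\|x^k-\hat x\|^2\le\max\{\|x^{k_n}-\hat x\|^2,a_n\}+\sigma_n\to0. \qquad\square$$

### 3.3 Rate of convergence

For the rate we replace A2 and A5 by the hypotheses of Lemma 2.4.

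**A6.** The bifunction $f$ is monotone. For $x,y\in C$, $f(x,\cdot)$ is lower semicontinuous on $C$, and $f(\cdot,y)$ is upper semicontinuous on the segments of $C$.

Note that A6 implies A2. We choose, for some $c\ge0$,

$$\rho_k=1,\qquad\beta_k=(k+1)^{-2/3},\qquad0\le\epsilon_k\le c\beta_k,\qquad0\le\xi_k\le c\beta_k^2. \tag{19}$$

These parameters satisfy (10) and (11). The resolvent $J$ appears only in the analysis; the algorithm never evaluates it.

**Theorem 3.5.** *Assume A1, A3, A6 and (19), and let $x^*\in S$. Then the iterates of APSM satisfy*

$$\|x^k-Jx^k\|\le K\,\frac{\ln(k+2)}{(k+1)^{1/3}}\qquad\forall\,k\ge0, \tag{20}$$

*where $K$ depends only on upper bounds for $c$, $L=\sup_k\|g^k\|$ and $\|x^0-x^*\|$. If, in addition, $C$ has diameter at most $D$ and every $f(y,\cdot)$, $y\in C$, is $G$-Lipschitz on $C$, then*
$$\Gamma(x^k)\le(G+D)K\,\frac{\ln(k+2)}{(k+1)^{1/3}} .$$

**Proof.** We denote by $K_1,K_2,\dots$ constants with the same dependence as $K$. By (19), $\delta_k\le(1+4c)\beta_k^2$, so $M$ is bounded by such a constant. With $\Lambda=\max\{1,L+M\}$,

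$$\beta_k/\Lambda\le\alpha_k\le\beta_k,\qquad\tau_n:=\max_{k\in I_n}\frac{\delta_k}{\alpha_k}\le\frac{\Lambda(1+4c)}{(k_n+1)^{2/3}}. \tag{21}$$

The resolvent $J$ is nonexpansive and fixes $x^*$, so it maps the set $B$ of Proposition 3.2 into itself.

*Step 1: one cycle.* Let $u\in B$ and $k\in I_n$. Monotonicity and (4) give
$$\varphi_k(Ju)\le f(x^k,Ju)\le-f(Ju,x^k)\le\langle Ju-u,x^k-Ju\rangle .$$
Expanding the squares shows that
$$\|z^n-Ju\|^2-\|x^k-z^n\|^2+2\langle Ju-u,x^k-Ju\rangle=\|z^n-u\|^2-\|x^k-z^n+u-Ju\|^2 .$$
Hence (13) with $w=Ju$ yields
$$\|x^{k+1}-Ju\|^2\le(1-\alpha_k)\|x^k-Ju\|^2+\alpha_k\big(\|z^n-u\|^2+\tau_n\big).$$
Consequently, for $k_n\le k\le k_{n+1}$,

$$\|x^k-Ju\|^2\le\prod_{k_n\le i<k}(1-\alpha_i)\,\|x^{k_n}-Ju\|^2+\|z^n-u\|^2+\tau_n. \tag{22}$$

Taking $k=k_{n+1}$ and using (15), we see that (5) holds with $\eta_n^2=M^2(n+2)^{-3}+\tau_n$.

*Step 2: the length of the cycles.* We have $m^{1/3}\le\sum_{k<m}\beta_k\le3m^{1/3}$ for every integer $m\ge0$. Since $\alpha_k\le1$, Step 3 of the algorithm gives
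$$3\ln(n+2)\le\sum_{k\in I_n}\alpha_k\le3\ln(n+2)+1\le5\ln(n+2).$$
On the one hand, it follows that
$$k_n^{1/3}\ge\ln\big((n+1)!\big)\ge\tfrac12(n+1)\ln(n+1).$$
Together with (21) and $\ln t\le\sqrt t$, this gives

$$\sqrt{\tau_n}\le\eta_n\le\frac{K_1}{(n+2)\ln(n+2)}\qquad\forall\,n\ge0. \tag{23}$$

On the other hand, $k_{n+1}^{1/3}\le5\Lambda(n+1)\ln(n+2)$. For $k\in I_n$ we have $n\le k<k_{n+1}$, and therefore

$$\frac1{n+1}\le5\Lambda\,\frac{\ln(k+2)}{(k+1)^{1/3}}. \tag{24}$$

*Step 3: the centres.* For $N\ge2$, the maximum of $t/\ln t$ over $2\le t\le N+2$ is attained at $t=N+2$. By (23), the quantity $e_N$ of Lemma 2.6 is thus at most $K_1/((N+2)\ln(N+2))$. That lemma gives

$$\|z^n-Jz^n\|\le\frac{K_2}{n+1}\qquad\forall\,n\ge0, \tag{25}$$

where the cases $n=0,1$ follow from $\|z^n-Jz^n\|\le M$.

*Step 4: all iterates.* We have $x^{k_0}=z^0$, and $\|x^{k_n}-z^n\|\le\theta_{n-1}M$ for $n\ge1$. Take $u=z^n$ in (22). By (23) and (25), for $k\in I_n$,
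$$\|x^k-Jz^n\|\le\|x^{k_n}-z^n\|+\|z^n-Jz^n\|+\sqrt{\tau_n}\le\frac{K_3}{n+1}.$$
Since $J$ is nonexpansive,
$$\|x^k-Jx^k\|\le\|x^k-Jz^n\|+\|z^n-x^k\|\le2\|x^k-Jz^n\|+\|z^n-Jz^n\|\le\frac{K_4}{n+1}.$$
Now (24) gives (20). The bound on the gap follows from Lemma 2.5. □

## 4 Lower bounds

In this section $C$ is the closed unit ball of $\mathbb R^d$. Let $\mathcal P_d$ be the class of finite bifunctions that satisfy the standing assumptions and A1–A5, and for which $f(x,\cdot)$ is 3-Lipschitz on $\mathbb R^d$ for each $x\in C$. Let $\mathcal M_d$ consist of the monotone members of $\mathcal P_d$.

A *subgradient method* is, for each $d$, a deterministic rule that starts at $x^0=0$ and chooses $x^{k+1}\in C$ as a function of $g^0,\dots,g^k$, where $g^i\in\partial_2f(x^i,x^i)$. The subgradients are exact, and there is no limit on memory or on the number of projections. The method *guarantees* $\{r_k\}$ if $\Gamma(x^k)\le r_k$ for all $k$, all $d$, all $f\in\mathcal M_d$ and all choices of the subgradients.

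We need a way of turning finitely many answers into a problem. A set of pairs is *monotone* if $\langle b-b',x-x'\rangle\ge0$ for any two of its elements $(x,b)$ and $(x',b')$.

**Lemma 4.1.** *Let $Z\subseteq C\times\mathbb R^d$ be a nonempty finite monotone set with $\|b\|<2$ for all $(x,b)\in Z$, and let $0<\mu\le1$. Then there is $f\in\mathcal M_d$ such that $b+\mu x\in\partial_2f(x,x)$ for all $(x,b)\in Z$.*

**Proof.** We use standard facts on maximal monotone operators [3, Chapters 20, 21, 25]. Extend $Z^{-1}$ to a maximal monotone operator $A$, and let $N_2$ be the normal cone operator of the closed ball of radius 2. The domain of $A$ meets the interior of this ball, so $A+N_2$ is maximal monotone. Its domain is bounded, so it is surjective.

Hence $T=(A+N_2)^{-1}$ is monotone, has a closed graph containing $Z$, and has nonempty compact convex values in the ball of radius 2. Define
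$$f(x,y)=\max_{b\in T(x)}\langle b+\mu x,y-x\rangle .$$
Then $f(x,\cdot)$ is convex, it is 3-Lipschitz for $x\in C$, and $\partial_2f(x,x)=T(x)+\mu x$. In particular A3 holds. The closed graph and bounded range of $T$ give A5. The inequality $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ gives monotonicity, A2 and A4.

Finally, A1 follows from Ky Fan's inequality [13]: on a compact convex set, (1) is solvable if $f$ vanishes on the diagonal, is upper semicontinuous in its first argument and is convex in its second. □

The next proof starts from the resisting oracle of Nemirovski and Yudin [19]. It then uses the principle that a method with a guarantee at every step can visit only points that its data already certify; compare the treatment of feasibility in [1]. Here this principle limits the speed of the iterates to about $r_k^3$ per step.

**Theorem 4.2.** *If a subgradient method guarantees a positive nonincreasing sequence $\{r_k\}$, then $\sum r_k^3=+\infty$.*

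**Proof.** Suppose that $\sum r_k^3<+\infty$. Choose integers $N>m\ge1$ such that

$$3r_m+64\sum_{k\ge m}r_k^3\le\frac1{16},\qquad r_N<\frac\kappa8,\qquad\text{where }\kappa:=m^{-1/2}. \tag{26}$$

Put $\mu=r_N/2$ and $d=2N+3$.

*Step 1: the answers.* We run the method for $k=0,\dots,N$ and construct orthonormal vectors $u,e_0,\dots,e_N$ along the way. When $x^k$ is known, we choose a unit vector $e_k$ orthogonal to $x^0,\dots,x^k$ and to all vectors chosen earlier. At $k=m$ we first choose $u$ by the same rule, and then $e_m$. The dimension is large enough for these choices. Set
$$a_i=e_i\quad(i<m),\qquad a_i=e_i-\kappa u\quad(i\ge m).$$
Let $j(k)$ be the smallest index that maximizes $\langle a_i,x^k\rangle$ over $i\le k$. The answer given to the method is
$$g^k=a_{j(k)}+\mu x^k .$$

Write $p_k=\langle u,x^k\rangle$, so that $p_k=0$ for $k\le m$, and let $h(x)=\max_{0\le i\le N}\langle a_i,x\rangle$. For $i\ge k$ we have $\langle a_i,x^k\rangle=-\kappa p_k$. Hence

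$$\langle a_{j(k)},x^k\rangle=h(x^k)\ge-\kappa p_k,\qquad a_{j(k)}\in\partial h(x^k). \tag{27}$$

In particular, the pairs $(x^k,a_{j(k)})$ form a monotone set. The vector $w=u-\kappa\sum_{i<m}e_i$ satisfies
$$\|w\|=\sqrt2,\qquad\langle u,w\rangle=1,\qquad\langle a_i,w\rangle=-\kappa\quad(0\le i\le N).$$

*Step 2: what the guarantee implies.* Let $k\le N$, $y\in C$ and $\|b\|<2$. We claim that

$$\langle a_{j(i)}-b,x^i-y\rangle\ge0\ \ \forall\,i<k\quad\Longrightarrow\quad\langle b,x^k-y\rangle\le2r_k. \tag{28}$$

Apply Lemma 4.1 to the pairs $(x^i,a_{j(i)})$, $i<k$, together with $(y,b)$. For the resulting $f\in\mathcal M_d$, the answers $g^0,\dots,g^{k-1}$ are valid subgradients. So $x^k$ is an iterate of the method on this problem, and
$$r_k\ge\Gamma(x^k)\ge f(y,x^k)\ge\langle b+\mu y,x^k-y\rangle\ge\langle b,x^k-y\rangle-2\mu .$$
Since $2\mu=r_N\le r_k$, this proves (28).

*Step 3: the iterates move slowly along $u$.* Define
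$$t_0=m,\qquad t_{l+1}=t_l+\Big\lceil\frac1{64\,r_{t_l}^2}\Big\rceil,\qquad P_l=4\sum_{i<l}r_{t_i}.$$
For $l\ge1$, the inequality between arithmetic and geometric means and the monotonicity of $\{r_k\}$ give
$$3r_{t_l}\le\frac{r_{t_l}^3}{r_{t_{l-1}}^2}+2r_{t_{l-1}}\le64\sum_{t_{l-1}\le k<t_l}r_k^3+2r_{t_{l-1}} .$$
Summing over $l$ shows that every partial sum of $\sum_{l\ge0}r_{t_l}$ is at most $3r_m+64\sum_{k\ge m}r_k^3$. By (26), $P_l\le1/4$ for all $l$.

We prove by induction on $l$ that $p_i\le P_l$ whenever $i<t_l$ and $i\le N$. This is clear for $l=0$. Assume it for $l$, and put $\Delta=4r_{t_l}$. Suppose that the assertion fails for $l+1$, and let $k$ be the first index with $p_k>P_l+\Delta$. Then $t_l\le k<t_{l+1}$ and $k\le N$. Set
$$q=P_l+\frac\Delta2,\qquad Q=\{j(i):t_l\le i<k\},\qquad y=qw-\Delta\sum_{j\in Q}e_j .$$
We have $|Q|\le k-t_l<1/(64r_{t_l}^2)$, so $\|y\|\le\sqrt2/4+1/2<1$.

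Let $\chi_i=1$ if $j(i)\in Q$, and $\chi_i=0$ otherwise. Then $\langle a_{j(i)},y\rangle=-\kappa q-\Delta\chi_i$ and $\langle u,y\rangle=q$. By (27),
$$\langle a_{j(i)}-u,x^i-y\rangle\ge\Delta\chi_i-(1+\kappa)(p_i-q).$$
For $i<t_l$ the right side is nonnegative, because $p_i\le P_l<q$. For $t_l\le i<k$ it is also nonnegative, because $\chi_i=1$, $p_i-q\le\Delta/2$ and $\kappa\le1$. Thus (28) applies with $b=u$ and gives $p_k-q\le2r_k\le\Delta/2$. This contradicts the choice of $k$ and completes the induction. In particular, $p_N\le1/4$.

*Step 4: the last iterate is far from optimal.* Take $y=w/2\in C$ and $b=a_N$. All the numbers $\langle a_i,y\rangle$ are equal, so $a_N\in\partial h(y)$. By (27), the premise of (28) holds for $k=N$. Therefore
$$2r_N\ge\langle a_N,x^N-y\rangle=\kappa\Big(\frac12-p_N\Big)\ge\frac\kappa4,$$
which contradicts (26). □

**Corollary 4.3.** *There is an absolute constant $K$ such that APSM, with (19) and $c=0$, guarantees $K(k+1)^{-1/3}\ln(k+2)$. No subgradient method guarantees $K'(k+1)^{-a}$ for any $K'>0$ and $a>1/3$.*

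**Proof.** Every member of $\mathcal M_d$ satisfies A6, with $L\le3$, $\|x^0-x^*\|\le1$, $G=3$ and $D=2$. Apply Theorems 3.5 and 4.2. □

By Lemma 2.5, the exponent $1/3$ is also optimal for the proximal residual. Our last result shows that the monotonicity in Theorem 3.5 cannot be replaced by the hypotheses of [23].

**Proposition 4.4.** *For every subgradient method and every $N$, there are $f\in\mathcal P_{2N+3}$ and a choice of subgradients such that $\Gamma(x^k)\ge1/4$ for all $k\le N$.*

**Proof.** Repeat Step 1 of the preceding proof with $\mu=0$ and $a_i=e_i$ for all $i\le N$. Choose the unit vector $u$ only at the end, orthogonal to all $x^k$ and $e_k$. Then $\langle e_{j(k)},x^k\rangle\ge0$. Moreover, $j(k)$ is the smallest maximizer over all $i\le N$, so equal points receive equal answers. Put
$$x^*=\frac12\Big(u-\frac1{\sqrt{N+1}}\sum_{i=0}^Ne_i\Big)\in C .$$

Assign the vector $e_{j(k)}$ to the point $x^k$, and the vector $-u$ to the point $u/4$. Each of these finitely many points $x$, with its assigned vector $b$, satisfies $\langle b,x-x^*\rangle>0$. Surround the distinct points by disjoint closed balls on which this strict inequality persists.

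Define $F(x)=x-x^*$ outside the balls. Inside each ball, let $F(x)$ be a convex combination of $x-x^*$ and $b$, with a continuous weight chosen so that $F=b$ at the centre and $F(x)=x-x^*$ on the boundary. Then $F$ is continuous, $\|F\|\le2$ on $C$, $F(x^*)=0$, and $\langle F(x),x-x^*\rangle>0$ for $x\ne x^*$.

Consequently, $f(x,y)=\langle F(x),y-x\rangle$ has $S=\{x^*\}$ and belongs to $\mathcal P_{2N+3}$. It produces the given answers, and $\Gamma(x^k)\ge f(u/4,x^k)=1/4$ for all $k\le N$. □

## 5 Concluding remarks

Adding a slowly updated centre to IPSM removes the paramonotonicity hypothesis from its convergence theorem, with the same parameter conditions and the same oracle calls per iteration. For monotone problems it also gives the best possible dimension-free exponent for the iterates, namely $1/3$. This is strictly below the exponent $1/2$ that is available for averages, and for the iterates in convex minimization.

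Our upper and lower bounds still differ by a logarithmic factor. The lower bounds concern deterministic methods in arbitrarily large dimension, so they leave open what can be gained by randomization or in a fixed dimension. The rates are for the residual and the gap; we claim none for the distance to the solution set.
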